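\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{example*}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Divide-and-Conquer Sequential Monte Carlo,\\ One Node at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the Divide-and-Conquer Sequential Monte Carlo algorithm of Lindsten et al.\ is consistent and estimates the normalizing constant without bias. The nodes of the tree are visited one at a time, and the proof tracks the product of all particle populations still waiting to be merged. This product obeys the same one-step identity as an ordinary particle filter. Unbiasedness is the mean of that identity, and consistency follows from its variance. The separate analysis of products of particle approximations, on which earlier consistency proofs depend, is not needed, and no particle limit theorem is quoted. The argument covers every finite tree and both multinomial and residual resampling. It also removes the original assumptions that the weights and the test function are bounded.

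\vspace{1ex}
\noindent\textbf{Keywords:} Consistency, Martingales, Particle filters, Resampling, Unbiasedness
\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) algorithms represent each member of a sequence of distributions by $N$ weighted particles, and obtain each population from the previous one by resampling, proposing and reweighting. Their basic theory rests on one fact: given the past, the new estimate of an unnormalized integral is an average of $N$ terms, and its mean is an estimate computed from the previous population.

Divide-and-Conquer SMC (D\&C-SMC), introduced by \citet{L17}, replaces the sequence by a tree. Populations are built independently on disjoint subtrees and are merged where the subtrees meet. The main theoretical result of that paper has two parts: the estimate of the normalizing constant is unbiased (their Proposition~1), and the population at the root is consistent (their Proposition~2).

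The difficulty lies in the merge. An induction over subtrees tells us that each child population converges. The parent needs the \emph{product} of these populations to converge, on test functions which do not factorize. Earlier proofs supply a further argument to pass from the first statement to the second.

The idea of this note is to change the induction hypothesis so that this passage never occurs. We list the nodes with children before parents, and after each node we take the product of all populations not yet merged. The product needed by the next node is then already covered by the hypothesis. The populations which that node does not use are fixed by conditioning and become part of the test function. What is left is the argument for a chain.

Section~\ref{sec:back} recalls the algorithm and the earlier proofs. Section~\ref{sec:method} derives the one-step identity and states the two results. Some extensions are given in Section~\ref{sec:ext}, and a discussion follows. The proofs are in Appendix~\ref{app:proofs}.

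\section{Background and problem formulation}\label{sec:back}

\subsection{Problem formulation}

Let $T$ be a finite tree with root $r$, and write $\C(t)$ for the children of $t$. Node $t$ carries a measurable space $\X_t=(\prod_{c\in\C(t)}\X_c)\times\widetilde\X_t$, with points $x_t=(x_{\C(t)},\widetilde x_t)$. On it we are given a measure $\gamma_t=Z_t\pi_t$, where $\pi_t$ is a probability measure and $0<Z_t<\infty$. The quantities of interest are $Z_r$ and integrals under $\pi=\pi_r$.

Each node also has a proposal kernel $q_t(\ud\widetilde x_t\mid x_{\C(t)})$. Our only assumption on the model is the absolute continuity required by \citet{L17}: there are weight functions $w_t:\X_t\to[0,\infty)$ such that
\begin{equation}\label{eq:model}
 \gamma_t(\ud x_t)=w_t(x_t)\,q_t(\ud\widetilde x_t\mid x_{\C(t)})\prod_{c\in\C(t)}\gamma_c(\ud x_c).
\end{equation}
All functions are measurable, $\mu(f)$ stands for $\int f\,\ud\mu$, and $0\cdot\infty=0$. An empty product of measures is the unit mass on a one-point space. If node $t$ introduces no variable, then $\widetilde\X_t$ is a single point.

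\subsection{Divide-and-Conquer Sequential Importance Resampling}

Once its children have been processed, node $t$ performs the following steps with fresh randomness \citep[Algorithm~2]{L17}.
\begin{enumerate}
\item Independently for each $c\in\C(t)$, resample $\widehat\pi_c$ to obtain $\check x_c^1,\dots,\check x_c^N$.
\item Independently for $i=1,\dots,N$, draw $\widetilde x_t^i\sim q_t(\cdot\mid\check x_{\C(t)}^i)$, and put $x_t^i=(\check x_{\C(t)}^i,\widetilde x_t^i)$.
\item Return the total mass $\widehat Z_t$ and the normalization $\widehat\pi_t$ of the measure
\begin{equation}\label{eq:output}
 \widehat\gamma_t=\widehat Z_t\widehat\pi_t=\Big(\prod_{c\in\C(t)}\widehat Z_c\Big)\frac1N\sum_{i=1}^N w_t(x_t^i)\,\delta_{x_t^i}.
\end{equation}
\end{enumerate}
Thus $\widehat\pi_t$ gives $x_t^i$ a mass proportional to $w_t(x_t^i)$. If all these weights vanish, we use equal masses; then $\widehat Z_t=0$ and \eqref{eq:output} still holds. Dependence on $N$ is left implicit.

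\subsection{Resampling}\label{sec:resampling}

Given normalized weights $(W^j)$, a resampling scheme draws ancestor indices $a^1,\dots,a^N$. We use two of its properties, with probabilities conditional on the past:
\begin{align}
 \Prb(a^i=j)&=W^j &&\text{for all } i,j,\tag{R1}\label{R1}\\
 (1-1/N)\,\Prb(a^i=j,\ a^k=l)&\le W^jW^l &&\text{for all } j,l \text{ and } i\ne k.\tag{R2}\label{R2}
\end{align}
Every unbiased exchangeable scheme satisfies \eqref{R1}, because the $N$ numbers $\Prb(a^i=j)$ are equal and sum to $NW^j$.

Multinomial and residual resampling satisfy both conditions, as does stratified resampling. Each makes $N$ independent draws, from laws $p_1,\dots,p_N$ with $\sum_s p_s(j)=NW^j$. (The deterministic copies in residual resampling are draws from point masses.) The draws are then put in uniformly random order, as prescribed by \citet[Remark~1]{L17}; in the multinomial case this has no effect. Hence \eqref{R1} holds, and for $i\neq k$,
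\[
 \Prb(a^i=j,\ a^k=l)=\frac{1}{N(N-1)}\sum_{s\ne u}p_s(j)p_u(l)\le\frac{N}{N-1}\,W^jW^l .
\]

\subsection{Related work}

\citet{L17} prove unbiasedness by constructing an extended target on all the simulated variables, after \citet{ADH10}. For consistency they assume bounded weights and test functions. They treat the product of two populations by approximation with rectangles and Egorov's theorem, and then apply two limit theorems of \citet{DM08}.

\citet{KCJ24} develop a much fuller theory for multinomial resampling, including $L^p$ inequalities, strong laws and a central limit theorem. They combine standard SMC arguments with lemmas devised for products of populations. The shortest route to consistency that we know of is that of \citet[Proposition~2.3]{CCS22}, for binary merges with bounded weights and multinomial resampling. It assumes $L^p$ bounds for each child, uniform over bounded test functions, and carries them through the product, the normalization and the resampling. In all three works the induction hypothesis concerns single populations, so that a product step has to be proved.

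The ingredients used below are known for chains. The martingale structure of unnormalized particle estimates is due to Del Moral; see \citet[Proposition~7.4.1]{DM04}. \citet{W19} uses this martingale, treats resampling by independent draws from differing laws, and obtains convergence under integrability conditions alone. Our truncation is the classical one from the weak law of large numbers. Unbiasedness by itself can also be proved quickly by propagating proper weights, in the manner of \citet{NLS15}, so the gain here is chiefly in the proof of consistency. Finally, products of targets over a forest are used to design \emph{single-population} samplers by \citet{BSJ12} and in a baseline of \citet[Section~5.2]{L17}. Our contribution is to observe that the chain argument applies to D\&C-SMC itself, through the corresponding product of its populations.

\section{Methodology}\label{sec:method}

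\subsection{The product of the active populations}\label{sec:active}

Label the nodes $1,\dots,n$ so that children precede their parents; then $r=n$. Process them in this order, which does not affect the law of the output. Let $\F_t$ be generated by everything drawn at nodes $1,\dots,t$. The resampling of a child counts as a draw at its parent.

Let $A_t$ be the set of nodes in $\{1,\dots,t\}$ that have no parent in $\{1,\dots,t\}$. We call these nodes active, and define
\[
 \Gamma_t=\bigotimes_{a\in A_t}\gamma_a,\qquad \widehat\Gamma_t=\bigotimes_{a\in A_t}\widehat\gamma_a .
\]
At the start $\widehat\Gamma_0=\Gamma_0$, both being empty products. At the end $\Gamma_n=\gamma_r$ and $\widehat\Gamma_n=\widehat\gamma_r$.

\begin{example*}[Hierarchical models]
In the five-node example of \citet[Section~3.1]{L17} we have $\C(4)=\{1,2\}$ and $\C(5)=\{3,4\}$. The measures $\widehat\Gamma_1,\dots,\widehat\Gamma_5$ are
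\[
 \widehat\gamma_1,\qquad
 \widehat\gamma_1\otimes\widehat\gamma_2,\qquad
 \widehat\gamma_1\otimes\widehat\gamma_2\otimes\widehat\gamma_3,\qquad
 \widehat\gamma_3\otimes\widehat\gamma_4,\qquad
 \widehat\gamma_5 .
\]
Whether a step opens a leaf or performs a merge, exactly one factor is new.
\end{example*}

Fix $t\geq1$ and let $B=A_{t-1}\setminus\C(t)$ be the active nodes which step $t$ leaves alone. Then $A_{t-1}=B\cup\C(t)$ and $A_t=B\cup\{t\}$. For a function $f(x_B,x_t)$ with values in $[0,\infty]$, put
\[
 Q_tf(x_B,x_{\C(t)})=\int w_t(x_t)\,f(x_B,x_t)\,q_t(\ud\widetilde x_t\mid x_{\C(t)}).
\]
Substituting \eqref{eq:model} for the factor $\gamma_t$ of $\Gamma_t$ gives
\begin{equation}\label{eq:flow}
 \Gamma_t(f)=\Gamma_{t-1}(Q_tf).
\end{equation}
Now substitute \eqref{eq:output} for the factor $\widehat\gamma_t$ of $\widehat\Gamma_t$. Since $\widehat\Gamma_{t-1}(1)=\prod_{b\in B}\widehat Z_b\prod_{c\in\C(t)}\widehat Z_c$, we obtain the one-step identity
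\begin{equation}\label{eq:key}
 \widehat\Gamma_t(f)=\widehat\Gamma_{t-1}(1)\cdot\frac1N\sum_{i=1}^N h(x_t^i),
 \qquad
 h(x_t)=\int w_t(x_t)f(x_B,x_t)\prod_{b\in B}\widehat\pi_b(\ud x_b).
\end{equation}
Given $\F_{t-1}$, both the number $\widehat\Gamma_{t-1}(1)$ and the function $h$ are fixed. The only randomness in \eqref{eq:key} is then an ordinary average over $N$ particles.

\subsection{Theoretical Properties}

The conditional mean of \eqref{eq:key} yields the first result.

\begin{prop}\label{prop:bias}
Assume \eqref{eq:model} and \eqref{R1}; the latter holds for any unbiased exchangeable resampling scheme. Then $\E[\widehat\gamma_r(f)]=\gamma_r(f)$ for every $N\ge1$ and every $f\geq0$. In particular, $\E[\widehat Z_r]=Z_r$.
\end{prop}

The conditional variance of \eqref{eq:key} yields the second.

\begin{prop}\label{prop:consistent}
Assume \eqref{eq:model}, \eqref{R1} and \eqref{R2}; the last two hold for multinomial, residual and stratified resampling. Let $f$ be $\pi$-integrable. Then, as $N\to\infty$, we have $\E|\widehat\gamma_r(f)-\gamma_r(f)|\to0$ and
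\[
 \widehat\pi_r(f)=\frac{\sum_{i=1}^N w_r(x_r^i)f(x_r^i)}{\sum_{i=1}^N w_r(x_r^i)}\ \xrightarrow{\ \Prb\ }\ \pi(f).
\]
\end{prop}

These statements contain Propositions~1 and~2 of \citet{L17}. They are proved in Appendices~\ref{app:bias} and~\ref{app:consistent}, which use nothing from the next section.

\section{Extensions}\label{sec:ext}

\subsection{Mixture sampling and joint resampling}

In mixture sampling \citep[Section~4.1]{L17}, all tuples of child particles are reweighted by a function $v_t\ge0$, and $N$ tuples are resampled from the result. Suppose that $\check\gamma_t=v_t\bigotimes_{c\in\C(t)}\gamma_c$ is finite and that $\gamma_t=w_t\,(\check\gamma_t\otimes q_t)$. Insert a node $s$ between $t$ and its children, at which nothing is drawn, and set
\[
 \gamma_s=\check\gamma_t,\qquad \widehat\gamma_s=v_t\bigotimes_{c\in\C(s)}\widehat\gamma_c,\qquad Q_sf=v_tf .
\]
After relabelling, \eqref{eq:flow} holds at $s$, and $\widehat\Gamma_s(f)=\widehat\Gamma_{s-1}(Q_sf)$ holds exactly. Both inductions of Appendix~\ref{app:proofs} therefore pass through $s$ with no error term. Node $t$ is now an ordinary node with one child. That child has more than $N$ atoms in general, but their number plays no part in \eqref{R1} or \eqref{R2}. Hence both propositions hold for mixture sampling.

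The choice $v_t=1$ covers residual resampling applied jointly to all tuples. This is the form in which resampling appears in Appendix~A.2 of \citet{L17}.

\subsection{A finite-sample bound}

When the weights are bounded, as in the original consistency result, the same identity gives a rate. The proof is in Appendix~\ref{app:rate}.

\begin{prop}\label{prop:rate}
In the setting of Proposition~\ref{prop:consistent}, suppose that $0\le f\le1$ and that $w_t\le K_t$ for constants $K_t$. Then, for every $N\ge1$,
\[
 \operatorname{Var}\widehat\gamma_r(f)\le\frac{2|T|-1}{N}\prod_{t\in T}K_t^2 .
\]
\end{prop}

\subsection{Adaptation}

Every calculation at node $t$ is conditional on $\F_{t-1}$, and independence between subtrees is never used. Node $t$ may therefore draw any $\F_{t-1}$-measurable number $N_t\geq N$ of particles, with $N_t$ in place of $N$ in \eqref{eq:output}, \eqref{R1} and \eqref{R2}. This number may depend on the populations in other branches. The proofs of all three propositions are unchanged, since $1/N_t\le1/N$.

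\section{Discussion}

Seen through the product of its active populations, D\&C-SMC needs no more analysis than SMC on a chain. The proof uses one identity, one covariance estimate and one truncation. Convergence of products of populations is a by-product of the induction. No bound uniform over test functions has to be propagated, and the ratio of estimates is handled only once, at the root. Leaves, merges of any degree and unbalanced trees are all covered by the same step.

We have not reproved the strong laws or the central limit theorem of \citet{KCJ24}. Nor is the constant in Proposition~\ref{prop:rate} meant to be sharp: for balanced trees, \citet{CCS22} give bounds that grow only polynomially with the size of the tree.

\appendix
\section{Theoretical Properties}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

The children of $t$ are resampled independently. By \eqref{R1}, the law of each $x_t^i$ given $\F_{t-1}$ is therefore $(\bigotimes_{c\in\C(t)}\widehat\pi_c)\otimes q_t$. The integral of $h$ under this law is $(\bigotimes_{a\in A_{t-1}}\widehat\pi_a)(Q_tf)$, so \eqref{eq:key} gives
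\begin{equation}\label{eq:mean}
 \E[\widehat\Gamma_t(f)\mid\F_{t-1}]=\widehat\Gamma_{t-1}(Q_tf).
\end{equation}
Take expectations and compare with \eqref{eq:flow}. Induction from $\widehat\Gamma_0=\Gamma_0$ shows that
\begin{equation}\label{eq:unbiased}
 \E[\widehat\Gamma_t(f)]=\Gamma_t(f)\qquad\text{for all $t$ and all $f$ with values in $[0,\infty]$}.
\end{equation}
The proposition is the case $t=n$.\hfill\qedsymbol

\subsection{Consistency -- Proof of Proposition~\ref{prop:consistent}}\label{app:consistent}

For $f$ with values in $[0,\infty]$ and $\Gamma_t(f)<\infty$, define the error made at step $t$ by
\[
 \Delta_t(f)=\widehat\Gamma_t(f)-\widehat\Gamma_{t-1}(Q_tf).
\]
Both terms are nonnegative, and both have mean $\Gamma_t(f)$ by \eqref{eq:mean} and \eqref{eq:unbiased}. They are thus almost surely finite, and
\begin{equation}\label{eq:crude}
 \E|\Delta_t(f)|\le2\,\Gamma_t(f).
\end{equation}

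\begin{lemma}\label{lem:var}
Let $C=|\C(t)|$. If $w_tf\le M$ for a constant $M$, then
\[
 \E[\Delta_t(f)^2\mid\F_{t-1}]\le\widehat\Gamma_{t-1}(1)^2\,\frac{(1+C)M^2}{N}.
\]
\end{lemma}

\begin{proof}
Work conditionally on $\F_{t-1}$. The variables $H_i=h(x_t^i)$ in \eqref{eq:key} lie in $[0,M]$ and have a common mean $m$. By \eqref{eq:key} and \eqref{eq:mean}, it suffices to bound the variance of their average by $(1+C)M^2/N$.

Let $i\ne k$. Multiplying \eqref{R2} over the $C$ children shows that $(1-1/N)^C$ times the joint law of $(\check x^i_{\C(t)},\check x^k_{\C(t)})$ is at most the product of its two marginals. The proposals are then drawn independently and $h\ge0$, so $(1-1/N)^C\,\E[H_iH_k]\le m^2$. Hence
\[
 \operatorname{Cov}(H_i,H_k)\le\big(1-(1-1/N)^C\big)\,\E[H_iH_k]\le CM^2/N .
\]
Since also $\operatorname{Var}H_i\le M^2$, the average has variance at most $M^2/N+CM^2/N$.
\end{proof}

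\begin{proof}[Proof of Proposition~\ref{prop:consistent}]
We show by induction on $t$ that $\widehat\Gamma_t(f)\to\Gamma_t(f)$ in $L^1(\Prb)$ for every $f$ with values in $[0,\infty]$ and $\Gamma_t(f)<\infty$. For $t=0$ the two sides are equal.

For $t\ge1$, split $f=f\one\{w_tf\le M\}+f\one\{w_tf>M\}$. To the first part apply Lemma~\ref{lem:var}, the conditional Cauchy--Schwarz inequality and $\E[\widehat\Gamma_{t-1}(1)]=\Gamma_{t-1}(1)$. To the second apply \eqref{eq:crude}. This gives
\[
 \E|\Delta_t(f)|\le\Gamma_{t-1}(1)\,M\sqrt{\frac{1+|\C(t)|}{N}}+2\,\Gamma_t\big(f\one\{w_tf>M\}\big).
\]
Let $N\to\infty$ and then $M\to\infty$. The last term vanishes by dominated convergence, so $\Delta_t(f)\to0$ in $L^1(\Prb)$. By \eqref{eq:flow}, the induction hypothesis applies to $Q_tf$, and
\[
 \widehat\Gamma_t(f)=\widehat\Gamma_{t-1}(Q_tf)+\Delta_t(f)\ \longrightarrow\ \Gamma_{t-1}(Q_tf)=\Gamma_t(f)\qquad\text{in }L^1(\Prb).
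\]
This completes the induction.

Take $t=n$. Splitting a $\pi$-integrable $f$ into its positive and negative parts gives $\widehat\gamma_r(f)\to\gamma_r(f)$ in $L^1(\Prb)$. In particular $\widehat Z_r\to Z_r>0$. With probability tending to one we thus have $\widehat\pi_r(f)=\widehat\gamma_r(f)/\widehat Z_r$, and this ratio converges in probability to $\pi(f)$.
\end{proof}

\begin{remark}
The definition of consistency in \citet{DM08} also asks that the largest normalized weight tend to zero. This follows as well. For any $M$, on the event $\widehat Z_r>0$ that weight is at most $M\widehat\Gamma_{n-1}(1)/(N\widehat Z_r)+\widehat\pi_r(w_r>M)$. This bound converges in probability to $\pi(w_r>M)$, which is arbitrarily small for large $M$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Put $f_n=f$ and $f_{t-1}=Q_tf_t$. By \eqref{eq:mean} and \eqref{eq:flow}, the sequence $\widehat\Gamma_t(f_t)$, $t=0,\dots,n$, is a martingale running from $\gamma_r(f)$ to $\widehat\gamma_r(f)$, with increments $\Delta_t(f_t)$. The definition of $Q_t$ gives $w_tf_t\le\prod_{s\ge t}K_s$, and \eqref{eq:key} applied to the constant function $1$ gives $\widehat\Gamma_{t-1}(1)\le\prod_{s<t}K_s$. Martingale increments are orthogonal, so Lemma~\ref{lem:var} yields
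\[
 \operatorname{Var}\widehat\gamma_r(f)=\sum_{t=1}^n\E[\Delta_t(f_t)^2]
 \le\frac1N\Big(\prod_{s=1}^nK_s^2\Big)\sum_{t=1}^n\big(1+|\C(t)|\big).
\]
The last sum equals $2n-1$, because $T$ has $n-1$ edges.\hfill\qedsymbol

\end{document}
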